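# Flow Matching Quasi-Monte Carlo Integration at the Optimal Rate without Smoothness of the Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned transport maps allow Quasi-Monte Carlo (QMC) methods to integrate against complicated measures. For Flow Matching (FM), Zeng and Chen proved that the importance sampling estimator FM-ISQMC has root mean square error (RMSE) $O(n^{-1+\varepsilon})$. Their argument needs a smooth velocity field, a fixed-step Euler solver and an invertible discrete flow. We remove these three requirements and reach the optimal rate, using signed Jacobians and a local polynomial correction of the weights. The analysis has two parts. First, for general transport maps, we replace all derivative growth conditions by local moment bounds on the Jacobian, and we find the sharp rate for each moment of order at least two. Second, we verify these bounds for FM, allowing ReLU networks, time singularities, folding Euler steps and adaptive solvers. The estimator is exactly unbiased. Under the smoothness assumed by Zeng and Chen, and with tail exponent above $3/2$, its RMSE is $O(n^{-3/2})$ uniformly in the number of steps. For every tail exponent above $1/2$ our bound is optimal among all estimators using the same samples, logarithms included. An equal-weight lattice rule applied to a filtered flow also attains $O(n^{-3/2})$. The unmodified estimator has worst-case rate no better than $n^{-1/2}$ over the fields we allow.

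## 1. Introduction

Many tasks in statistics and scientific computing require an expectation $\mu=\mathbb E_{X\sim\pi}[f(X)]$ on $\mathbb R^d$. Monte Carlo with $n$ samples has RMSE of order $n^{-1/2}$. Randomized QMC (RQMC) can do much better, but its points lie in the unit cube. A transport map $\tau:(0,1)^d\to\mathbb R^d$ must carry them to the region where $\pi$ has its mass.

Flow Matching [1] learns such a map as the flow of a neural velocity field. The learned map is inexact, and importance weights remove the resulting bias. These weights contain the Jacobian determinant of the flow, so any roughness of the network or the solver is passed on to the QMC integrand.

Andral [2] observed variance reduction when RQMC points are passed through normalizing flows. S. Liu [3] developed a theory for triangular maps, and Du and He [4] treated self-normalized estimators. Zeng and Chen [5] introduced FM-ISQMC and proved the rate $O(n^{-1+\varepsilon})$ by verifying Owen's boundary growth condition [6]. Chen and Yu [7] obtained the same rate for diffusion models with $d+1$ bounded derivatives. Faster rates are known for smooth weighted integrands that decay at the boundary. Ouyang, Wang and He [8] reach $O(n^{-3/2+\varepsilon})$ with explicit heavy-tailed proposals; see also Y. Liu [9]. All these analyses differentiate the transport at least $d$ times. Both [5] and [7] leave open adaptive solvers, singular velocity fields, and the dependence on the number of steps.

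This paper shows that the optimal rate requires smoothness of $f\pi$ only, and it addresses those three questions. We write $s$ for the number of derivatives of $f\pi$; the setting of [5] is $s=d$.

We make four contributions. First, we construct unbiased weights for the samples of a general transport. If its Jacobian determinant has local moments of order $p+1\ge2$ and a tail sum converges, the RMSE is $O(n^{-\gamma})$ with
$$\gamma=\min\Big\{\frac12+\frac sd,\ \frac p{p+1}\Big(1+\frac sd\Big)\Big\}\tag{1}$$
(Theorem 11). For $s=d$, two moments give $n^{-1}$ and four give $n^{-3/2}$. Second, we verify the hypotheses for rough and non-invertible FM maps (Theorem 20). Third, we obtain the rate $n^{-1/2-s/d}$ with equal quadrature weights by filtering the flow at the scale of the point spacing (Theorem 22). Finally, we prove matching lower bounds and show that the estimator of [5] must be modified to obtain these results (Theorem 24 and Proposition 25).

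Several ingredients are known. The benchmark $n^{-1/2-s/d}$ is due to Bakhvalov [10], and attaining it with a control variate is classical. Fitted control variates were studied for QMC by Oates and Girolami [11] and for independent samples by Leluc et al. [12]. The closest result to Theorem 11 is that of Krieg, Novak and Sonnleitner [13], who attain the benchmark with independent uniform points on a bounded domain. Our data-dependent cubes follow an idea of Krieg and Sonnleitner [14]. The signed change of variables comes from degree theory; see Lax [15] and, on Wiener space, Üstünel and Zakai [16]. Theorem 22 uses Bakhvalov's random generating vectors, as developed by Kritzer et al. [17], and the dealiasing principle of Orszag [18].

Section 2 recalls the tools, and Section 3 defines the estimator. Section 4 gives the general theory, which Section 5 applies to FM. Section 6 contains the lower bounds, and Section 7 concludes.

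## 2. Background

Throughout, $g=f\pi$, so that $\mu=\int g$, and $s\ge1$ is an integer. We write $|\cdot|$ for the Euclidean norm of a vector or the volume of a set, $|\cdot|_1$ for the $\ell^1$ norm, and $|\cdot|_F$ for the Frobenius norm. The positive constants $c,C$ may change from line to line and never depend on $n$.

### 2.1 Randomized Quasi-Monte Carlo

We use the following property of scrambled nets. The base $b$ and the quality parameter $t$ are fixed.

**Theorem 1 (Owen [19]).** *Let $u_1,\dots,u_n$, with $n=b^m$, be a nested uniform scramble of a $(t,m,d)$-net in base $b$. Each $u_i$ is uniform, and every $h\in L^2((0,1)^d)$ satisfies*
$$\operatorname{Var}\Big(\frac1n\sum_{i=1}^nh(u_i)\Big)\le\frac\Gamma n\int h^2,\qquad \Gamma=b^t\Big(\frac{b+1}{b-1}\Big)^d.$$

### 2.2 Flow Matching and importance sampling

Let $G(u)=\log(u/(1-u))$, applied componentwise. It sends the uniform law to the logistic density $\rho$, which satisfies
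$$4^{-d}e^{-|x|_1}\le\rho(x)\le e^{-|x|_1}.\tag{2}$$
FM provides a velocity field $v(x,t)$, and a numerical solution of $\dot x=v(x,t)$ on $[0,1]$ provides a map $T:\mathbb R^d\to\mathbb R^d$. With $\tau=T\circ G$ and Jacobian matrix $J_\tau$, the FM-ISQMC estimator is
$$\frac1n\sum_{i=1}^ng(\tau(u_i))\,|\det J_\tau(u_i)|.\tag{3}$$

In [5], $T$ is the Euler map of a field that is bounded together with all its derivatives. Up to order $d$, the derivatives of $f$ are $O(e^{\varepsilon|y|_1})$ for every $\varepsilon>0$, and those of $\pi$ are $O(e^{-\alpha_0|y|_1})$. The proof of the rate $O(n^{-1+\varepsilon})$ also uses that $T$ is a diffeomorphism and that $\alpha_0>1$. The latter is the condition $C_5>1/\alpha_0$ of that paper, where $C_5=1$.

### 2.3 Area formula and degree

**Theorem 2 (see [20, 21]).** *Let $T:\mathbb R^d\to\mathbb R^d$ be locally Lipschitz.*

*(a) $T$ is differentiable almost everywhere. If $\psi$ is Borel, and either $\psi\ge0$ or $\psi\det J_T\in L^1$, then*
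$$\int\psi\,|\det J_T|\,dx=\int\sum_{x\in T^{-1}(y)}\psi(x)\,dy.$$

*(b) Let $\Omega$ be an open ball and $y\notin T(\partial\Omega)$. The Brouwer degree $\deg(T,\Omega,y)$ is invariant under homotopies that avoid $y$ on $\partial\Omega$, and it equals $1$ for the identity if $y\in\Omega$. If $T$ has an invertible derivative at each preimage of $y$ in $\Omega$, these preimages are finite in number, and the degree is the sum of $\operatorname{sgn}\det J_T$ over them.*

## 3. Weighted transport maps for RQMC

### 3.1 Signed importance weights

**Definition 3.** A *weighted transport* is a pair of Borel maps $\tau:(0,1)^d\to\mathbb R^d$ and $W:(0,1)^d\to\mathbb R$ with the following property. For every bounded Borel function $\phi$ of compact support, $W\phi(\tau)\in L^2$ and
$$\int W(u)\phi(\tau(u))\,du=\int\phi(y)\,dy.\tag{4}$$
We associate with it the measures
$$P(E)=|\tau^{-1}(E)|,\qquad \nu(E)=\int_{\tau^{-1}(E)}W^2\,du.$$

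If $P$ has a positive density $q$ with $1/q$ locally integrable, one may take $W=1/q(\tau)$, and then $\nu$ has density $1/q$. For a diffeomorphism this is the weight in (3). For a map that folds, one should keep the sign of the determinant.

**Proposition 4 (Signed change of variables).** *Let $T$ be locally Lipschitz with $|T(x)-x|\le M$ for all $x$. If $\phi$ is Borel and $\phi(T)\det J_T\in L^1$, then $\int\phi(T)\det J_T\,dx=\int\phi\,dy$.*

*Proof.* Let $Z$ be the set where $T$ has no invertible derivative. By Theorem 2(a) with $\psi=\mathbf 1_Z$, almost every $y$ has no preimage in $Z$. Fix such a $y$, and let $\Omega$ be the ball of radius $M+1$ about it. This ball contains all preimages of $y$, and the linear homotopy from $T$ to the identity avoids $y$ on $\partial\Omega$. Hence
$$\sum_{x\in T^{-1}(y)}\operatorname{sgn}\det J_T(x)=1.$$
Now apply Theorem 2(a) with $\psi=\phi(T)\operatorname{sgn}\det J_T$. ∎

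### 3.2 Local polynomial correction

Put $Q_k=k+[0,1)^d$ for $k\in\mathbb Z^d$. A *dyadic cube* is one of these cells, or a cube obtained from one by repeated bisection of all sides.

Norms on the polynomials of degree less than $s$ are equivalent. We can therefore fix an integer $D=D(s,d)\ge1$ such that every such polynomial $\Pi$ satisfies
$$\sqrt d\,2^{-D}\sup_{Q_0}|\nabla\Pi|\le\tfrac12\sup_{Q_0}|\Pi|.\tag{5}$$
The *parts* of a dyadic cube are its $2^{Dd}$ congruent dyadic subcubes.

Let $X$ be a finite list of points. Call a dyadic cube $Q$ *full* if each of its parts contains a point of $X$. For a full cube, select the first point of $X$ in each part. Let $\Pi_Q$ be the least-squares fit to $g$ on the selected points by a polynomial of degree less than $s$.

**Lemma 5 (Local fit).** *The fit is unique and linear in $g$. If $g\in C^s$, then*
$$\sup_Q|g-\Pi_Q|\le C|Q|^{s/d}\max_{|\lambda|_1=s}\sup_Q|\partial^\lambda g|.$$

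*Proof.* Let $Z$ be the set of selected points. By (5) and scaling, $\sup_Q|\Pi|\le2\max_Z|\Pi|$ for every polynomial of degree less than $s$. This gives uniqueness. The fit is an orthogonal projection in $\ell^2(Z)$, so it is linear and
$$\sup_Q|\Pi_Q-\Pi|\le2\|g-\Pi\|_{\ell^2(Z)}\le2^{1+Dd/2}\sup_Q|g-\Pi|.$$
Take for $\Pi$ the Taylor polynomial of $g$ at the center of $Q$. ∎

Define $a_X(y)=\Pi_Q(y)$, where $Q$ is the smallest full cube containing $y$. Put $a_X(y)=0$ if there is no such cube. Each full cube has at least two occupied children, so the number of full cubes is at most the number of points. Thus $\int a_X$ is a finite signed sum of integrals of polynomials over cubes, and it can be computed exactly.

Fix an integer $r>2s/d$ and take $r+1$ independent scrambles $\{u_i^\ell\}_{i=1}^n$, $0\le\ell\le r$. For $s=d$, four scrambles suffice. Put $y_i^\ell=\tau(u_i^\ell)$, and let $X_\ell$ list the points $y_i^{\ell'}$ with $\ell'\ne\ell$. The *corrected estimator* is
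$$\hat\mu_n=\frac1{r+1}\sum_{\ell=0}^r\Big[\int a_{X_\ell}+\frac1n\sum_{i=1}^nW(u_i^\ell)\,(g-a_{X_\ell})(y_i^\ell)\Big].\tag{6}$$
It is a weighted sum of the values $g(y_i^\ell)$, with weights that do not depend on $g$. It uses the same evaluations of $f$, $\pi$ and the flow as $r+1$ replicates of (3).

## 4. Convergence analysis for general transport maps

### 4.1 Assumptions

**Assumption 6 (Integrand).** We have $g\in C^s(\mathbb R^d)$, and $|\partial^\lambda g|\le A_k$ on $Q_k$ for all $|\lambda|_1\le s$ and $k\in\mathbb Z^d$.

**Assumption 7 (Local weight moments).** The pair $(\tau,W)$ is a weighted transport. There are $p\in[1,\infty]$ and finite numbers $\Lambda_k$ such that:

- if $p<\infty$, then $\nu$ has a density, also denoted $\nu$, with $\|\nu\|_{L^p(Q_k)}\le\Lambda_k$;
- if $p=\infty$, then $|W|\le\Lambda_k$ almost everywhere on $\tau^{-1}(Q_k)$, and $\nu(Q_k)\le\Lambda_k$.

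For a diffeomorphism and $p<\infty$,
$$\|\nu\|_{L^p(Q_k)}^p=\int_{\tau^{-1}(Q_k)}|\det J_\tau|^{p+1}du,$$
so the assumption bounds a local moment of order $p+1$.

In every case $\nu(Q_k)\le\Lambda_k$. Applying the Cauchy–Schwarz inequality to (4) gives
$$|E|^2\le\nu(E)P(E)\tag{7}$$
for bounded Borel sets $E$. In particular, $\Lambda_k\ge1/P(Q_k)\ge1$.

### 4.2 Analysis of the Error Components

Assumptions 6 and 7 are in force. Put $\sigma=2s/d$ and $\bar\nu_Q=\nu(Q)/|Q|$, and let $X$ be one of the lists $X_\ell$.

**Proposition 8 (Residual).** *For $y\in Q_k$,*
$$|g(y)-a_X(y)|^2\le CA_k^2\sum_{Q\ni y}|Q|^\sigma\,\mathbf 1\{Q\text{ is not full}\},$$
*where the sum runs over dyadic cubes. In particular, $|g-a_X|\le CA_k$ on $Q_k$.*

*Proof.* If no full cube contains $y$, then $Q_k$ is not full and the left side is at most $A_k^2$. Otherwise, consider the smallest full cube containing $y$. Its child $Q\ni y$ is not full, and Lemma 5 bounds the left side by $CA_k^2|Q|^\sigma$. ∎

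**Proposition 9 (Holes).** *For a dyadic cube $Q\subseteq Q_k$,*
$$\Pr(Q\text{ is not full})\le C\min\{1,x_Q^r\},\qquad x_Q=\begin{cases}\bar\nu_Q/(n|Q|),&p<\infty,\\ \Lambda_k/(n|Q|),&p=\infty.\end{cases}$$

*Proof.* Let $Q'$ be a part of $Q$. If $p<\infty$, then (7) gives $P(Q')\ge|Q'|^2/\nu(Q)$. If $p=\infty$, then (4) gives $P(Q')\ge|Q'|/\Lambda_k$. In both cases $nP(Q')\ge c/x_Q$.

The fraction of one transported scramble that lies in $Q'$ has mean $P(Q')$. By Theorem 1, its variance is at most $\Gamma P(Q')/n$. By Chebyshev's inequality, this fraction vanishes with probability at most $\Gamma/(nP(Q'))\le Cx_Q$. The list $X$ consists of $r$ independent scrambles, so it misses $Q'$ with probability at most $Cx_Q^r$. Sum over the parts. ∎

**Proposition 10 (Sum over scales).** *With $\gamma$ as in (1), and $p/(p+1)=1$ for $p=\infty$,*
$$\Sigma_k:=\frac1n\sum_{Q\subseteq Q_k}|Q|^\sigma\nu(Q)\Pr(Q\text{ is not full})\le C\min\Big\{\frac{\Lambda_k}n,\Big(\frac{\Lambda_k}n\Big)^{2\gamma}\Big\}.$$

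*Proof.* Write $\Lambda=\Lambda_k$, and let $V$ run over the volumes $2^{-jd}$, $j\ge0$. The cubes of a given volume partition $Q_k$. Hence $\Sigma_k\le(\Lambda/n)\sum_VV^\sigma\le C\Lambda/n$, which is the first bound.

For the second bound we use the estimate
$$\sum_VV^{a}\min\{1,(x/V)^{a'}\}\le Cx^{a}\qquad(x>0,\ 0<a<a'),\tag{8}$$
which follows by splitting the geometric series at $V=x$. Note that $2\gamma=1+\sigma$ if $p\ge1+\sigma$, and $2\gamma=p(2+\sigma)/(p+1)$ otherwise.

*Case $p=\infty$.* Since $r>\sigma$, Proposition 9 and (8) give
$$\Sigma_k\le C\frac\Lambda n\sum_VV^\sigma\min\Big\{1,\Big(\frac{\Lambda}{nV}\Big)^r\Big\}\le C\Big(\frac\Lambda n\Big)^{1+\sigma}.$$

*Case $1+\sigma\le p<\infty$.* Let $\nu^*(y)=\sup_{Q\ni y}\bar\nu_Q$ be the dyadic maximal function. Writing $\nu(Q)=\int_Q\bar\nu_Q\,dy$ and using (8), we get
$$\Sigma_k\le\frac Cn\int_{Q_k}\nu^*\sum_VV^\sigma\min\Big\{1,\Big(\frac{\nu^*}{nV}\Big)^r\Big\}dy\le Cn^{-1-\sigma}\int_{Q_k}(\nu^*)^{1+\sigma}dy.$$
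By Doob's maximal inequality in $L^{1+\sigma}$ and $|Q_k|=1$, the last integral is at most $C\Lambda^{1+\sigma}$.

*Case $1\le p<1+\sigma$.* Jensen's inequality gives $\sum_{|Q|=V}V\bar\nu_Q^p\le\Lambda^p$. In particular, $\bar\nu_Q\le\Lambda V^{-1/p}$ when $|Q|=V$. With $V_*=(\Lambda/n)^{p/(p+1)}$, this reads $x_Q\le(V_*/V)^{(p+1)/p}$. Therefore
$$\min\{1,x_Q^r\}\le x_Q^{p-1}\min\{1,x_Q^{r+1-p}\}\le x_Q^{p-1}\min\{1,(V_*/V)^{r+1-p}\}.$$
Also, $n^{-1}V^\sigma\nu(Q)x_Q^{p-1}=n^{-p}V^{1+\sigma-p}\cdot V\bar\nu_Q^p$. Summing first over the cubes of volume $V$ and then applying (8), we obtain
$$\Sigma_k\le C\Big(\frac\Lambda n\Big)^p\sum_VV^{1+\sigma-p}\min\{1,(V_*/V)^{r+1-p}\}\le C\Big(\frac\Lambda n\Big)^pV_*^{1+\sigma-p}.$$
The right side equals $C(\Lambda/n)^{p(2+\sigma)/(p+1)}$. ∎

### 4.3 Main Convergence Theorem

**Theorem 11 (Error for a general weighted transport).** *Let Assumptions 6 and 7 hold, with $\sum_kA_k^2\Lambda_k<\infty$. Then $\mathbb E\hat\mu_n=\mu$ and*
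$$\mathbb E(\hat\mu_n-\mu)^2\le C\sum_{k\in\mathbb Z^d}A_k^2\min\Big\{\frac{\Lambda_k}n,\Big(\frac{\Lambda_k}n\Big)^{2\gamma}\Big\}.$$
*Here $\gamma$ is given by (1), and $C$ depends only on $s,d,p,r,\Gamma$.*

*Proof.* Condition on $X_\ell$ and put $\phi=g-a_{X_\ell}$. By Proposition 8, $|\phi|\le CA_k$ on $Q_k$, so $W\phi(\tau)\in L^2$. Moreover $\sum_k1/\Lambda_k\le\sum_kP(Q_k)=1$. The Cauchy–Schwarz inequality then gives $\sum_kA_k<\infty$, so $g$ and $\phi$ are integrable. By dominated convergence, (4) holds for $\phi$.

The $\ell$-th scramble is independent of $X_\ell$. The $\ell$-th bracket in (6) therefore has conditional mean $\int a_{X_\ell}+\int\phi=\mu$. By Theorem 1, its conditional variance is at most $(\Gamma/n)\int\phi^2d\nu$. By Proposition 8, the expectation of this quantity is at most $C\sum_kA_k^2\Sigma_k$. Proposition 10 gives the stated bound for each bracket, and convexity gives it for their average. ∎

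**Corollary 12.** *Under Assumptions 6 and 7, suppose that $\frac12\le\gamma'\le\gamma$ and $\sum_kA_k^2\Lambda_k^{2\gamma'}<\infty$. Then $\hat\mu_n$ is unbiased with RMSE $O(n^{-\gamma'})$.*

*Proof.* We have $\Lambda_k\ge1$, and $\min\{x,x^{2\gamma}\}\le x^{2\gamma'}$ for $x>0$. ∎

**Remark 13.** The transport need not be continuous, and the base distribution is arbitrary. The proof uses only the two properties in Theorem 1, so it also applies to independent points.

## 5. Verification for Flow Matching Transport Maps

### 5.1 Setup and Definitions

**Assumption 14 (Decay).** We have $g\in C^s(\mathbb R^d)$ and $|\partial^\lambda g(y)|\le C_1e^{-\alpha|y|_1}$ for $|\lambda|_1\le s$, where $\alpha>0$.

The hypotheses of [5] imply this with $s=d$ and any $\alpha<\alpha_0$. We consider two kinds of solver.

**Euler discretization.** Take $0=t_0<\dots<t_N=1$ and put $\Delta_j=t_{j+1}-t_j$. Let $T$ be the composition of the steps $x\mapsto x+\Delta_jv(x,t_j)$ for $0\le j<N$.

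**Assumption 15 (Vector field).** Each $v_j=v(\cdot,t_j)$ is locally Lipschitz. For some $M,B\ge0$,
$$\sum_{j<N}\Delta_j\sup|v_j|\le M,\qquad\sum_{j<N}\operatorname*{ess\,sup}\Big(\Delta_j\operatorname{div}v_j+\tfrac12\Delta_j^2|\nabla v_j|_F^2\Big)\le B.$$

**Arbitrary solvers.** Let $S(x)$ be the output of a solver started at $x$. Step rejection can make $S$ discontinuous.

**Assumption 16 (Solver).** For some $M,L\ge0$ and $\eta\in[0,1]$, and for all $x,x'$,
$$|S(x)-x|\le M,\qquad|S(x)-S(x')|\le L|x-x'|+\eta.$$

If $\eta=0$, put $T=S$. Otherwise, let $T$ be the piecewise affine interpolant of $S$ on the Kuhn triangulation [22] of $\eta\mathbb Z^d$. Each simplex has vertices $z_0\in\eta\mathbb Z^d$ and $z_j=z_{j-1}+\eta e_{i_j}$, where $(i_1,\dots,i_d)$ is a permutation. Evaluating $T$ and $J_T$ at a point takes $d+1$ solver calls and no derivatives of the network. Also,
$$|T-S|\le(L\sqrt d+1)\eta,$$
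so the samples move only by the order of the solver error. Under Assumption 16 we put $B=d\log(L+1)$.

**Remark 17.** Assumption 15 holds uniformly in $N$ for every bounded field that is uniformly Lipschitz in $x$. This includes the fields of [5] and ReLU networks with clipped output.

It also allows a non-integrable singularity of the gradient. Suppose that $|v|\le a(t)$, $\operatorname{div}v\le a(t)$ and $|\nabla v|_F\le L/(1-t)$, where $a$ is nondecreasing and integrable. On the uniform grid one may take $M=\int_0^1a$ and $B=M+L^2$ for every $N$, because $\frac12\sum_{j\ge1}j^{-2}<1$.

Assumption 16 holds whenever $S$ is uniformly within $\eta/2$ of an $L$-Lipschitz flow map of bounded displacement. By Grönwall's inequality, an integrable one-sided Lipschitz bound on $v$ makes the flow map Lipschitz.

### 5.2 Proof of the Weight Condition

**Theorem 18 (Jacobian bound).** *Under Assumption 15 or 16, $T$ is locally Lipschitz, $|T(x)-x|\le M$, and $|\det J_T|\le e^B$ almost everywhere.*

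*Proof.* Consider the Euler map first. The first two claims are immediate. For a matrix $H$, the arithmetic–geometric mean inequality for the squared singular values of $I+H$ gives
$$|\det(I+H)|\le\Big(1+\frac{2\operatorname{tr}H+|H|_F^2}d\Big)^{d/2}\le\exp\Big(\operatorname{tr}H+\frac12|H|_F^2\Big).$$
We apply this with $H=\Delta_j\nabla v_j$.

It remains to check that essential bounds on determinants multiply under a composition $T_2\circ T_1$ of locally Lipschitz maps. By Theorem 2(a), almost every $x$ with $\det J_{T_1}(x)\ne0$ is mapped outside the exceptional null set of $T_2$. At such points the chain rule applies. If instead $J_{T_1}(x)\xi=0$ for some $\xi\ne0$, then the derivative of $T_2\circ T_1$ along $\xi$ vanishes, since $T_2$ is locally Lipschitz. The determinant of the composition is then zero wherever it exists.

Now consider Assumption 16. The case $\eta=0$ is immediate. For $\eta>0$, the displacement $T(x)-x$ is a convex combination of the displacements at the vertices. The columns of $J_T$ are the vectors $(S(z_j)-S(z_{j-1}))/\eta$, which have norm at most $L+1$. Hadamard's inequality finishes the proof. ∎

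**Theorem 19 (Weight condition).** *Under Assumption 15 or 16, the maps $\tau=T\circ G$ and $W=\det J_\tau$ satisfy Assumption 7 with $p=\infty$ and*
$$\Lambda_k=Ce^{2B}e^{|k|_1}.$$
*Moreover, $P(Q_k)\le Ce^{-|k|_1}$. Here $C$ depends only on $d$ and $M$.*

*Proof.* With $x=G(u)$ we have $du=\rho(x)\,dx$ and $W=\det J_T(x)/\rho(x)$. Proposition 4 gives (4).

The set $T^{-1}(Q_k)$ lies within distance $M$ of $Q_k$. Its volume is thus at most $C$, and by (2) we have $ce^{-|k|_1}\le\rho\le Ce^{-|k|_1}$ on it. This gives the bound on $P(Q_k)$. Together with Theorem 18, it gives $|W|\le Ce^Be^{|k|_1}$ on $\tau^{-1}(Q_k)$ and
$$\nu(Q_k)=\int_{T^{-1}(Q_k)}\frac{(\det J_T)^2}\rho\,dx\le Ce^{2B}e^{|k|_1}.\qquad∎$$

### 5.3 Convergence Analysis of the Corrected Estimator

Put $\beta=\frac12+\frac sd$. For $n\ge2$, define
$$\mathcal E_n=\begin{cases}n^{-\beta},&\alpha>\beta,\\ n^{-\beta}(\log n)^{d/2},&\alpha=\beta,\\ n^{-\alpha}(\log n)^{(d-1)/2},&\frac12<\alpha<\beta.\end{cases}$$

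**Theorem 20 (Convergence rate of corrected FM-ISQMC).** *Let Assumption 14 hold with $\alpha>\frac12$, and let Assumption 15 or 16 hold. Then the estimator (6), with $\tau=T\circ G$ and $W=\det J_\tau$, is unbiased and*
$$\big(\mathbb E(\hat\mu_n-\mu)^2\big)^{1/2}\le CC_1e^{2\beta B}\,\mathcal E_n.$$
*The constant $C$ depends only on $s,d,r,\Gamma,\alpha,M$. It does not depend on the number of steps or on $\eta$.*

*Proof.* We may take $A_k=CC_1e^{-\alpha|k|_1}$, with $\Lambda_k$ as in Theorem 19. Then $\sum_kA_k^2\Lambda_k<\infty$, since $\alpha>\frac12$. The number of $k$ with $|k|_1=j$ is of order $(1+j)^{d-1}$. By Theorem 11, the mean square error is at most $CC_1^2e^{4\beta B}$ times
$$n^{-2\beta}\sum_{0\le j\le\log n}(1+j)^{d-1}e^{2(\beta-\alpha)j}+n^{-1}\sum_{j>\log n}(1+j)^{d-1}e^{(1-2\alpha)j}.\tag{9}$$
In each of the three cases, the first term has exact order $\mathcal E_n^2$. The second is $O(n^{-2\alpha}(\log n)^{d-1})=O(\mathcal E_n^2)$. ∎

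**Remark 21 (Comparison with [5]).** Under the hypotheses of [5], the RMSE is $O(n^{-3/2})$ if $\alpha_0>\frac32$, and $O(n^{-\alpha_0+\varepsilon})$ if $\frac12<\alpha_0\le\frac32$. The exponent is thus strictly improved throughout the range $\alpha_0>1$ covered there. For Gaussian mixture targets and polynomial $f$, Assumption 14 holds for all $s$ and $\alpha$. Any prescribed algebraic rate is then attained, even with a ReLU network.

### 5.4 Convergence Analysis of an Equal-Weight Estimator

Instead of correcting the weights, one can keep a plain QMC average of $g(\tau)\det J_\tau$ and move the samples slightly.

Let $d\ge2$, and let Assumptions 14 and 16 hold. Choose a base scale $\kappa\ge1$ with $\kappa\alpha\ge2s+d+1$. For Gaussian tails one may take $\kappa=1$. Extend the displacement
$$w(u)=S(\kappa G(u))-\kappa G(u)$$
periodically to $\mathbb R^d$.

Fix a real, even Schwartz function $\varphi$ whose Fourier transform is supported in $(-1,1)^d$ and equals $1$ on $[-\frac12,\frac12]^d$. We normalize frequencies so that functions of period one have integer frequencies. For an integer $K\ge1$, put
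$$w_K(u)=\sum_{t\in K^{-1}(\mathbb Z+1/2)^d}\varphi(K(u-t))\,w(t),\qquad\tau_K=\kappa G+w_K,\qquad h=g(\tau_K)\det J_{\tau_K}.$$
By Poisson summation, $\sum_t\varphi(K(u-t))=1$, and $w_K$ is a trigonometric polynomial with frequencies $|\xi|_\infty<K$. Computing it takes $K^d$ solver calls.

Let $n$ be prime and put $R=n^{1/d}/6$. Draw $z$ uniformly among the vectors in $\{0,\dots,n-1\}^d$ that satisfy
$$\xi\cdot z\not\equiv0\pmod n\qquad\text{for all }\xi\in\mathbb Z^d\text{ with }0<|\xi|_\infty<R.\tag{10}$$
With an independent uniform shift $U$, define
$$\tilde\mu_n=\frac1n\sum_{i=1}^nh\big((iz/n+U)\bmod1\big).$$

**Theorem 22 (Equal weights).** *Suppose that $1\le K\le R/(2s+2d)$ and $K\eta\le1$. Then $\tilde\mu_n$ is unbiased with RMSE at most $Cn^{-1/2-s/d}$. Moreover,*
$$|\tau_K(u)-S(\kappa G(u))|\le\frac C{K\delta(u)},$$
*where $\delta(u)$ is the distance from $u$ to the boundary of the cube. The constant $C$ depends only on $s,d,\alpha,\kappa,C_1,M,L,\varphi$.*

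The content of the theorem is its uniformity in $K$. When $\eta=O(n^{-1/d})$, the flow can be resolved down to the point spacing $n^{-1/d}$. At that resolution the derivatives of $h$ need not stay bounded as $n$ grows.

*Proof.* Extend $\delta$ periodically. Fix $u\in(0,1)^d$ and put $\delta_K=\max\{\delta(u),1/K\}\le1$. For $u'\in\mathbb R^d$, write $\zeta=|u'-u|$.

*Step 1: the filtered displacement.* Every grid point $t$ satisfies
$$|w(t)-w(u)|\le C|t-u|/\delta(u)+\eta.$$
If $|t-u|\le\delta(u)/2$, this follows from Assumption 16 and the bound $G'\le4/\delta(u)$ along the segment. Otherwise it follows from $|w|\le M$. Summing against the kernel proves the last claim of the theorem.

We also have $|w_K|\le CM$ and
$$J_{w_K}(u')=K\sum_t(w(t)-w(u))\,\nabla\varphi(K(u'-t))^{\mathsf T}.$$
The norm of this matrix is at most $CK$. Since $|t-u|\le|t-u'|+\zeta$ and $K\eta\le1$, it is also at most $C(1+K\zeta)/\delta(u)$. Combining these bounds, and then integrating along a segment, gives
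$$|J_{w_K}(u')|_F\le\frac{C(1+K\zeta)}{\delta_K},\qquad|w_K(u')-w_K(u)|\le\frac{C\zeta(1+K\zeta)}{\delta_K}.\tag{11}$$

*Step 2: a local band-limited model.* Expanding the determinant gives
$$h(u')=\sum_{I\subseteq\{1,\dots,d\}}\Psi_I(u',w_K(u'))\,m_I(u'),\qquad\Psi_I(u',y)=g(\kappa G(u')+y)\prod_{j\notin I}\kappa G'(u'_j).$$
Here $m_I$ is the principal minor of $J_{w_K}$ indexed by $I$, and $m_\emptyset=1$.

The logit satisfies $|G^{(j)}(t)|\le C\min(t,1-t)^{-j}$ for $1\le j\le s+1$. Hence, for $|y|\le CM$, all derivatives of $\Psi_I$ of order at most $s$ are bounded by
$$C\prod_j\min(u'_j,1-u'_j)^{\kappa\alpha-1-s}\le C\delta(u')^{s+d}.$$
They vanish at the boundary, so $\Psi_I$ extends to a $C^s$ function that is periodic in $u'$.

In the formula for $h$, replace each $\Psi_I$ by its Taylor polynomial of degree $s-1$ at $(u,w_K(u))$. Call the resulting function $h_u$. Along the Taylor segment we have $\delta\le\delta_K(1+K\zeta)$. By (11), the segment has length at most $C\zeta(1+K\zeta)/\delta_K$, and $|m_I(u')|\le C((1+K\zeta)/\delta_K)^d$. The powers of $\delta_K$ cancel, and we obtain
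$$|h(u')-h_u(u')|\le C\zeta^s(1+K\zeta)^{2s+2d}.\tag{12}$$

*Step 3: the Fourier tail.* The function $h_u$ is a finite sum of polynomials multiplied by characters of frequency $|\xi|_\infty<(s+d)K$. For $R'\ge R$, put $\varphi_{R'}=R'^d\varphi(R'\cdot)$. The Fourier transform of $\varphi_{R'}$ equals $1$ near each of these frequencies, so $\varphi_{R'}*h_u=h_u$. Since $h_u(u)=h(u)$ and $K\le R'$, (12) gives
$$|h(u)-(\varphi_{R'}*h)(u)|=|(\varphi_{R'}*(h_u-h))(u)|\le CR'^{-s}.$$
This bound is uniform in $u$, and $\varphi_{R'}*h$ has no frequency with $|\xi|_\infty\ge R'$. By Parseval's identity,
$$\sum_{|\xi|_\infty\ge R'}|\hat h(\xi)|^2\le CR'^{-2s}.\tag{13}$$

*Step 4: the lattice rule.* The function $h$ is bounded. Proposition 4, applied to $x\mapsto x+w_K(G^{-1}(x/\kappa))$, gives $\int h=\mu$. Given $z$, the estimator therefore has mean $\mu$. By Parseval's identity in $U$, its conditional variance is the sum of $|\hat h(\xi)|^2$ over all $\xi\ne0$ with $\xi\cdot z\equiv0\pmod n$.

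For $\xi\notin n\mathbb Z^d$, this congruence holds for a fraction $1/n$ of all vectors $z$. Condition (10) involves at most $(3R)^d\le n/2$ frequencies, so at least half of all vectors satisfy it. Conditional on (10), each $\xi\notin n\mathbb Z^d$ thus occurs with probability at most $2/n$. Applying (13) with $R'=R$ and $R'=n$, we get
$$\mathbb E(\tilde\mu_n-\mu)^2\le Cn^{-1}R^{-2s}+Cn^{-2s}\le Cn^{-1-2s/d}.$$
The last inequality uses $d\ge2$ and $s\ge1$. ∎

## 6. Lower bounds

Consider $n'=(r+1)n$ sample points, each with law $P$ and with arbitrary dependence. An *estimator on these samples* is any measurable function of the points, the values of $g$ at them, and further randomness independent of $g$. It may be biased or nonlinear, and it may depend on the flow.

### 6.1 Optimality of the rates

**Lemma 23.** *Let $\mathcal Q$ be a finite family of disjoint axis-parallel cubes, each contained in a cell $Q_{k(Q)}$. For any estimator on these samples, some $g$ satisfying Assumption 6 has mean square error at least*
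$$c\sum_{Q\in\mathcal Q}A_{k(Q)}^2|Q|^{2+2s/d}\big(1-n'P(Q)\big).$$

*Proof.* We use the bump construction of Bakhvalov [10]. Fix $\psi\in C_c^\infty((0,1)^d)$ with positive integral and with all derivatives of order at most $s$ bounded by $1$. For $Q=y_Q+l[0,1)^d$, put $g_Q(y)=A_{k(Q)}l^s\psi((y-y_Q)/l)$. Let $g=\sum_Q\omega_Qg_Q$, with independent uniform signs $\omega_Q$.

Given the information available to the estimator, the signs of the cubes containing no sample remain independent and uniform. The mean square error, averaged over the signs, is therefore at least
$$\sum_Q\Big(\int g_Q\Big)^2\Pr(Q\text{ contains no sample}).$$
Each probability is at least $1-n'P(Q)$, and $\int g_Q=A_{k(Q)}|Q|^{1+s/d}\int\psi$. ∎

**Theorem 24 (Sharpness).**

*(a) Fix any flow covered by Theorem 20, and let $\alpha>\frac12$. Every estimator on its samples has RMSE at least $c\,\mathcal E_n$ for some $g$ satisfying Assumption 14 with $C_1=1$.*

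*(b) Let $1\le p<\infty$. For every $n$ there is a weighted transport with $\|\nu\|_{L^p(Q_0)}\le C$ and the following property. Every estimator on its samples has RMSE at least $cn^{-\gamma}$ for some $g$ supported in $Q_0$ with $A_0=1$.*

*Proof.* Split $Q_k$ into $H_k=\lceil(2+2n'P(Q_k))^{1/d}\rceil^d$ congruent cubes. The factors $1-n'P(Q)$ of these cubes sum to at least $H_k/2$. In Lemma 23 this cell therefore contributes at least
$$cA_k^2\big(1+n'P(Q_k)\big)^{-2\beta}.\tag{14}$$

For (a), take $A_k=e^{-\alpha(|k|_1+d)}$ and use all cells with $|k|_1\le\log n$. By Theorem 19, $1+n'P(Q_k)\le Cne^{-|k|_1}$ on these cells. The sum of (14) is then at least a constant times the first term of (9), which has order $\mathcal E_n^2$.

For (b), take a cube $Q\subseteq Q_0$ of volume $V=n^{-p/(p+1)}$. Put $q=1/(2n'V)\le\frac12$ on $Q$ and $q=\frac12$ on $Q_0\setminus Q$. Outside $Q_0$, let $q$ be the multiple of $\rho$ that makes it a probability density. Let $\tau$ be a Borel map with law $q$, and let $W=1/q(\tau)$. Then
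$$\|\nu\|^p_{L^p(Q_0)}\le2^p+(2n'V)^pV=2^p+(2r+2)^p.$$
Since $n'P(Q)=\frac12$, Lemma 23 with the single cube $Q$ gives RMSE at least $cV^{1+s/d}$. Formula (14) with $k=0$ gives RMSE at least $cn^{-\beta}$. The larger of these two bounds has order $n^{-\gamma}$. ∎

By [10], the rate $n^{-\beta}$ in Theorems 20 and 22 cannot be improved even if the sample points are chosen freely and adaptively.

### 6.2 The unmodified estimator

**Proposition 25.** *Take $f=1$, the standard normal density $\pi$, and one Euler step.*

*(a) The estimator (3) is biased for the field $v(x)=-2\tanh(x_1)e_1$, which is bounded together with all its derivatives.*

*(b) Let $u_1,\dots,u_n$ be marginally uniform and almost surely distinct. There is a smooth field, depending on their joint law, with $|v|\le1$ and $|\nabla v|_F\le\frac12$, for which (3) has RMSE at least $cn^{-1/2}$. Here $c$ depends only on $d$.*

*Proof.* (a) By Theorem 2(a), the mean of (3) is $\int\pi(y)\,\#T^{-1}(y)\,dy$. The function $x_1-2\tanh x_1$ is onto, and it takes each value near zero three times. The mean therefore exceeds $\mu=1$.

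(b) Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ and $|\nabla\psi|\le\frac12$. For an integer $H\ge1$ and independent uniform signs $\omega_j$, put
$$v(x)=H^{-1}\sum_{j\in\{0,\dots,H-1\}^d}\omega_j\,\psi(Hx-j)\,e_1.$$
Write $x=G(u)$. On the cube $H^{-1}(j+[0,1)^d)$, the integrand in (3) has the form $h_0(x)+\omega_jh_1(x)$. Neither $h_0$ nor $h_1$ depends on the signs, and
$$h_1(x)=\frac{\pi(x)}{\rho(x)}\,\partial_1\psi(Hx-j)+O(1/H).$$
Given the points, the variance of (3) over the signs is
$$n^{-2}\sum_j\Big(\sum_{i:\ G(u_i)\in H^{-1}(j+[0,1)^d)}h_1(G(u_i))\Big)^2.$$

Let $H\to\infty$ with $n$ fixed. The probability that two points share a cube tends to zero, and $h_1$ stays bounded. By periodic averaging, the expectation of the last display tends to
$$\frac1n\,\|\partial_1\psi\|_2^2\int_{Q_0}\frac{\pi^2}\rho\,dx>0.$$
For large $H$, the mean square error averaged over the signs is thus at least $c/n$. Some choice of signs attains this bound. ∎

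## 7. Conclusions

Flow Matching samples support unbiased integration at the optimal randomized rate without a smooth or invertible flow. For general transports, local moments of the Jacobian replace the derivative growth conditions, and (1) is the sharp exponent. For FM, this improves the rate $O(n^{-1+\varepsilon})$ of [5] to $O(n^{-3/2})$ under the same smoothness when the tail exponent exceeds $3/2$. It also determines the exact order for heavier tails. The bounds are uniform in the step count and cover singular fields and adaptive solvers.

These results concern modified estimators, which Proposition 25 shows to be necessary in this generality. They are asymptotic in fixed dimension. The correction in (6) acts only once some cube contains at least $2^{Dd}$ samples, and the filter in Section 5.4 uses a full grid. We have not tested either method numerically. Obtaining useful constants in high dimension remains open.
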